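\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathtt{T}}
\newcommand{\St}{\mathtt{S}}
\newcommand{\Ut}{\mathtt{U}}
\newcommand{\V}{\mathtt{V}}
\newcommand{\X}{\mathtt{X}}
\newcommand{\B}{\mathtt{B}}
\newcommand{\I}{\mathtt{I}}
\newcommand{\nil}{\mathbf{0}}
\newcommand{\Lg}{\mathbf{L}}
\newcommand{\K}{\mathbf{K}^+}
\newcommand{\Kfm}{\mathbf{K4m}^+}
\newcommand{\RC}{\mathbf{RC}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\rf}{\mathsf{4}}
\newcommand{\rmo}{\mathsf{m}}
\newcommand{\rJ}{\mathsf{J}}
\newcommand{\sz}{\mathsf{s}}
\newcommand{\dg}{\mathsf{d}}
\newcommand{\pa}{\mathsf{par}}
\newcommand{\tp}{\mathsf{top}}
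\newcommand{\dist}{\mathsf{dist}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\rw}{\hookrightarrow}

\begin{document}

\title{Shortest Tree Rewritings and a Dichotomy for the Strictly Positive Logics of $\rf$, $\rmo$ and $\rJ$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adding any combination of transitivity $(\rf)$, monotonicity $(\rmo)$ and the axiom $(\rJ)$ to the strictly positive logic $\K$ gives eight logics, the strongest being the Reflection Calculus $\RC$. Santiago-Fern\'andez, Fern\'andez-Duque and Joosten presented each of them as a tree rewriting calculus. We determine, for all eight, the worst-case number of steps in a shortest rewriting between two trees of size at most $n$.

The answer is $\Theta(n\log n)$ for the four logics without $(\rJ)$ and also for $\RC$, with constants independent of the number of modalities. It is $\Theta(n^2)$ for the three logics that have $(\rJ)$ but lack $(\rf)$ or $(\rmo)$. The same line separates the logics in two further ways. The first five are known to be Kripke complete and decidable in polynomial time. We show that the other three are Kripke incomplete and \textsc{np}-complete, already with three modalities.
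\end{abstract}

\section{Introduction}

Much of the appeal of strictly positive modal logic lies in the low cost of reasoning with it. The leading example is the Reflection Calculus $\RC$ \cite{Bek12,Das12}, which extends the basic system $\K$ by transitivity $(\rf)$, monotonicity $(\rmo)$ and the interaction axiom $(\rJ)$. It supports the ordinal analysis of Peano arithmetic, and yet Dashkov \cite{Das12} proved it to be Kripke complete and decidable in polynomial time. His algorithm evaluates a formula in a model, and it is a separate matter how economically derivations can be organized.

Santiago-Fern\'andez, Fern\'andez-Duque and Joosten \cite{SFJ25}, extending \cite{SJF24}, provide a setting in which this becomes a concrete combinatorial problem. They treat formulas as trees and derivations as sequences of local operations on trees. Each of the three axioms contributes one operation, so that there are eight calculi. They then study how to sort a given rewriting sequence into a normal form, with bounds that are exponential or larger in the length of that sequence. Here we ask how long a sequence needs to be in the first place. If a tree of size at most $n$ rewrites to another, how many steps apart can the two be, and how does this depend on the axioms?

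The dependence is not monotone. Without $(\rJ)$ the answer is $\Theta(n\log n)$. Adding $(\rJ)$, alone or with one of the other two axioms, raises it to $\Theta(n^2)$. With all three axioms it returns to $\Theta(n\log n)$. The reason is that the $\rJ$-rule moves one subtree down one edge, whereas the three rules together can pack many subtrees into a stack, move the stack as a single subtree, and unpack it. The three intermediate logics also lose the two properties established by Dashkov: we prove that they are Kripke incomplete and that their derivability problem is \textsc{np}-complete, with only the modalities $\dia0$, $\dia1$ and $\dia2$. Thus deleting either transitivity or monotonicity from the axioms of $\RC$ makes it \textsc{np}-hard.

The completeness and tractability of the other five logics are known \cite{Das12,KKTWZ}. Incomplete strictly positive logics, and undecidable ones, are known as well \cite{Bek18,KKTWZ}, but to our knowledge these three subsystems of $\RC$ had not been classified. We also know of no earlier subquadratic bound on rewriting length for $\RC$. Recent proof theory for reflection calculi has concentrated on a single modality. Perini Brogi and Joosten \cite{PJ26} give cut-free sequent calculi, and Nedeljkovi\'c \cite{Ned26} obtains cut-free derivations with cubically many inferences, together with \textsc{np}-completeness, for the quantified calculus $\mathbf{QRC}_1$. Our hardness result needs no quantifiers.

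We borrow several ideas. Canonical models on trees and the reduction to ordered formulas come from Dashkov and Beklemishev \cite{Das12,Bek14}. Cutting a term near its middle and naming the removed part by a variable is the classical method of formula balancing (cf.~\cite{Bre74}), and Bonet and Buss \cite{BB95} used decompositions of trees to obtain near-linear derivations by transitivity. Performing duplications first, and $\rJ$-steps before $\rf$-steps, is taken from the normalization procedure of \cite{SFJ25}. We use it only for the three intermediate logics, and we prove the version that we need.

Throughout, the length of a rewriting sequence is its number of rule applications, logarithms are to base $2$, and the constants in the $O$-notation are absolute. Neither the number of variables nor the number of modalities is bounded unless we say so.

\section{Strictly positive logics and modal trees}

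\subsection{The logics}

Formulas are built from $\top$ and propositional variables by $\wedge$ and the diamonds $\dia\alpha$, $\alpha\in\mathbb N$. The logic $\K$ derives sequents $\varphi\vdash\psi$ by the laws of a meet-semilattice with top and the rule that infers $\dia\alpha\varphi\vdash\dia\alpha\psi$ from $\varphi\vdash\psi$. For $\A\subseteq\{\rf,\rmo,\rJ\}$, the logic $\Lg=\K\cup\A$ adds the corresponding schemes among
\begin{description}
\item[$(\rf)$] $\dia\alpha\dia\alpha\varphi\vdash\dia\alpha\varphi$;
\item[$(\rmo)$] $\dia\alpha\varphi\vdash\dia\beta\varphi$, for $\alpha>\beta$;
\item[$(\rJ)$] $\dia\alpha\varphi\wedge\dia\beta\psi\vdash\dia\alpha(\varphi\wedge\dia\beta\psi)$, for $\alpha>\beta$.
\end{description}
The letters $\Lg$ and $\A$ will always be related in this way. We write $\Kfm$ for $\K\cup\{\rf,\rmo\}$ and $\RC$ for $\K\cup\{\rf,\rmo,\rJ\}$.

On a Kripke frame the three schemes say, respectively, that each $R_\alpha$ is transitive, that $R_\alpha\subseteq R_\beta$ for $\alpha>\beta$, and that $xR_\alpha y$ and $xR_\beta z$ imply $yR_\beta z$ for $\alpha>\beta$. A logic is \emph{Kripke complete} if it derives every sequent that is valid on all its frames.

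\begin{definition}[Tame and wild logics]
The logic $\Lg$ is \emph{wild} if $\A$ is one of $\{\rJ\}$, $\{\rf,\rJ\}$ and $\{\rmo,\rJ\}$. Otherwise it is \emph{tame}.
\end{definition}

\subsection{The tree rewriting calculi}

A \emph{modal tree} is a finite rooted tree in which each node has a list of variables and a list of children, and each edge is labelled by a natural number. We write $\nil$ for the one-node tree without variables, $p$ for the one-node tree with the variable $p$, and $\dia\alpha\X$ for the tree obtained by placing $\X$ below a new root without variables, along an edge labelled $\alpha$. The sum $\T+\St$ merges the two roots. Thus every tree is a sum of \emph{items} of the forms $p$ and $\dia\alpha\X$, and we call $\alpha$ the label of the latter item.

The subtree at a node $v$ is $\T|_v$. Its items are the \emph{items at $v$}, and $\dg(v)$ is their number. The \emph{size} $\sz(\T):=\sum_v\dg(v)$ counts edges and occurrences of variables. A non-root node $v$ has a parent $\pa(v)$ and a label $\lambda(v)$, namely that of the edge entering $v$. The \emph{item of $v$} is the item $\dia{\lambda(v)}\T|_v$ at $\pa(v)$. We give the root the label $-1$. Each node counts as its own ancestor and descendant, unless we say \emph{proper}. The labels on a path are those of its edges.

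Up to the order of items, the rules of \cite{SFJ25} replace a summand at an arbitrary node as follows, where $\alpha>\beta$:
\[
\begin{array}{ll@{\qquad}ll}
\rho^+: & p\rw p+p & \rho^-: & p\rw\nil\\
\pi^+: & \dia\gamma\X\rw\dia\gamma\X+\dia\gamma\X & \pi^-: & \dia\gamma\X\rw\nil\\
\rf: & \dia\gamma\dia\gamma\X\rw\dia\gamma\X & \rmo: & \dia\alpha\X\rw\dia\beta\X\\
\rJ: & \multicolumn{3}{l}{\dia\alpha\X+\dia\beta\X'\rw\dia\alpha(\X+\dia\beta\X').}
\end{array}
\]
So a $\rf$-step removes a node that has no variables and exactly one child, of the same label, and a $\rJ$-step moves a node under a sibling of larger label. One more rule, $\sigma$, swaps two children. The calculus $\mathsf T\Lg$ consists of $\rho^\pm$, $\pi^\pm$, $\sigma$ and the rules in $\A$, and $\rw^*_\Lg$ denotes reachability in it.

Reading $\top$ and $\wedge$ as $\nil$ and $+$ translates a formula $\varphi$ into a tree $\mathcal T(\varphi)$, and conversely a tree $\T$ into a formula $\mathcal F(\T)$. The following is the only result of \cite{SFJ25} that we assume.

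\begin{theorem}[Adequacy and completeness {\cite[Section 4.3]{SFJ25}}]\label{source}
For each of the eight logics, $\varphi\vdash_\Lg\psi$ iff $\mathcal T(\varphi)\rw^*_\Lg\mathcal T(\psi)$, and $\T\rw^*_\Lg\St$ iff $\mathcal F(\T)\vdash_\Lg\mathcal F(\St)$.
\end{theorem}

\begin{definition}[Rewriting distance]
Let $\dist_\Lg(\T,\St)$ be the least length of a rewriting of $\T$ to $\St$ in $\mathsf T\Lg$, or $\infty$ if there is none. Put
\[
\D_\Lg(n):=\sup\{\dist_\Lg(\T,\St)\mid \T\rw^*_\Lg\St\text{ and }\sz(\T),\sz(\St)\le n\}.
\]
\end{definition}

Each displayed rule takes one step however the lists are ordered. Moreover, any reordering of $\St$ rewrites to $\St$ in at most $2\sz(\St)$ steps. Children are sorted by $\sigma$. Since $\rho^+$ puts its copy at the front of the list, variables are sorted by copying them in reverse of the desired order and erasing the originals. An additive term $2\sz(\St)$ affects none of our theorems, so \emph{from now on we disregard order and the rule $\sigma$}.

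As the rules are local, a rewriting of a subtree or of a summand can be carried out inside a larger tree in the same number of steps. We use this without comment, together with the following fact. Here $\T[x:=\I]$ is the result of replacing each occurrence of the variable $x$ by the item $\I$.

\begin{lemma}[Substitution]\label{subst}
If $\I=\dia\alpha\X$, then $\dist_\Lg(\T[x:=\I],\St[x:=\I])\le\dist_\Lg(\T,\St)$.
\end{lemma}

\begin{proof}
Substitute throughout a rewriting sequence. A $\rho^\pm$-step on $x$ becomes a $\pi^\pm$-step, and every other step remains an instance of its rule.
\end{proof}

\subsection{Maps between modal trees}

For tame $\Lg$ we describe the canonical model on a tree $\T$ explicitly (cf.~\cite{Das12,Bek14}). Suppose first that $\rJ\notin\A$. Let $xR^\Lg_\alpha y$ hold if $y$ is a proper descendant of $x$ and the path from $x$ to $y$ satisfies two conditions:
\begin{itemize}
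\item it is a single edge, if $\rf\notin\A$;
\item all its labels equal $\alpha$ if $\rmo\notin\A$, and are at least $\alpha$ if $\rmo\in\A$.
\end{itemize}
For $\Lg=\Kfm$ we write this relation as $x\prec_\alpha y$. Next, let $\tp_\alpha(x)$ be the nearest ancestor $z$ of $x$ with $\lambda(z)\le\alpha$. All labels on the path from $\tp_\alpha(x)$ to $x$ then exceed $\alpha$. We put
\[
xR^{\RC}_\alpha y\quad\text{iff}\quad\tp_\alpha(x)\prec_\alpha y.
\]
If $xR^\RC_\alpha y$, the paths from $\tp_\alpha(x)$ to $x$ and to $y$ both have all labels at least $\alpha$. Hence
\begin{equation}\label{tops}
xR^\RC_\alpha y\text{ and }\alpha>\beta\quad\text{imply}\quad\tp_\beta(x)=\tp_\beta(y).
\end{equation}

\begin{definition}[$\Lg$-map]
Let $\Lg$ be tame. An \emph{$\Lg$-map} $f\colon\St\to\T$ is a function on nodes such that the root goes to the root, every variable at $v$ occurs at $f(v)$, and $f(\pa(v))\,R^\Lg_{\lambda(v)}\,f(v)$ for each non-root node $v$.
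\end{definition}

In particular, a $\K$-map is an ordinary homomorphism, and it preserves labels and depths.

\begin{lemma}\label{sound}
Let $\Lg$ be tame. If $\mathcal F(\T)\vdash\mathcal F(\St)$ is valid on all frames for $\Lg$, and in particular if $\T\rw^*_\Lg\St$, then there is an $\Lg$-map $\St\to\T$.
\end{lemma}

\begin{proof}
The relations $R^\Lg_\alpha$ form a frame for $\Lg$. This is immediate if $\rJ\notin\A$, so consider $\RC$. The condition for $(\rJ)$ follows from \eqref{tops}. For monotonicity, let $\alpha>\beta$. Then $\tp_\beta(x)$ is an ancestor of $\tp_\alpha(x)$, and the labels between them exceed $\beta$, so $R_\alpha\subseteq R_\beta$. For transitivity, let $xR_\alpha yR_\alpha w$ and $z=\tp_\alpha(x)$. As $\lambda(z)\le\alpha$, the node $\tp_\alpha(y)$ lies on the path from $z$ to $y$, whence $z\prec_\alpha w$.

Make each variable true exactly where it occurs in $\T$. By the truth definition, $\mathcal F(\St)$ holds at the root iff there is an $\Lg$-map $\St\to\T$. The identity is an $\Lg$-map, so $\mathcal F(\T)$ holds at the root, and therefore so does $\mathcal F(\St)$.
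\end{proof}

\section{Short rewriting without $(\rJ)$}

In this section and the next we turn $\Lg$-maps into short rewriting sequences. Both constructions use the same recursion, which we isolate first.

\subsection{Cutting trees}

For a non-root node $c$ of $\St$, let $\St^c$ be obtained by replacing the item of $c$ with a fresh variable $x$. Then $\St=\St^c[x:=\dia{\lambda(c)}\St|_c]$ and $\sz(\St)=\sz(\St^c)+\sz(\St|_c)$.

\begin{lemma}[Cutting]\label{cut}
Let $k$ be a function from modal trees to $\mathbb N\cup\{\infty\}$, and let $C$ be a constant such that
\begin{enumerate}
\item $k(\St)\le C\sz(\St)$ if $\St$ has no edges;
\item $k(\St)\le k(\St_1)+k(\St_2)+C\sz(\St)$ if $\St=\St_1+\St_2$;
\item $k(\St)\le k(\St^c)+k(\St|_c)+C\sz(\St)$ for every non-root node $c$ of $\St$.
\end{enumerate}
Then $k(\St)\le C'\sz(\St)\log(\sz(\St)+1)$, where $C'$ depends only on $C$.
\end{lemma}

\begin{proof}
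Let $s=\sz(\St)$. Condition 2 reduces a sum of several items to smaller trees, and condition 3 reduces $\dia\alpha\X$ to a variable and $\X$. With condition 1, this bounds $k(\St)$ by a constant multiple of $s$ when $s\le3$.

Let $s\ge4$, and take a deepest node $c$ with $\sz(\St|_c)>s/2$. Each item at $c$ has size at most $s/2+1$. List these items. Let $\St_1$ be the longest initial sum of size at most $s/2$, let $\St_2$ be the next item, and let $\St_3$ be the sum of the rest. Put $\St_0=\St^c$, or $\St_0=\nil$ if $c$ is the root. The four sizes add up to $s$, each is at most $s/2+1\le 3s/4$, and
\[
k(\St)\le k(\St_0)+k(\St_1)+k(\St_2)+k(\St_3)+3Cs.
\]
This recursion has $O(\log s)$ levels, and the sizes on each level add up to at most $s$.
\end{proof}

\subsection{The upper bound}

Before each recursive call we discard the part of the source tree that the target does not need.

\begin{lemma}[Compression]\label{compress}
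Let $\rJ\notin\A$, and let $f\colon\St\to\T$ be an $\Lg$-map. Then $\T$ rewrites in at most $2\sz(\T)$ steps of $\mathsf T\Lg$ to a tree $\T'$ such that $\sz(\T')\le2\sz(\St)$ and $f$ is an $\Lg$-map $\St\to\T'$.
\end{lemma}

\begin{proof}
Erase every maximal subtree that misses the image of $f$. At each remaining node $t$, keep one occurrence of each variable that occurs in $f^{-1}(t)$ and erase all other occurrences. If $\rf\notin\A$, the image is closed under parents, and the resulting tree has size at most $\sz(\St)$.

Let $\rf\in\A$, and suppose that a remaining node $w$ outside the image has exactly one child $y$. A downward path between two nodes of the image contains both of the edges at $w$ or neither. Some edge of $\St$ is mapped to a path containing both: if $v$ has least depth among the nodes mapped below $w$, then $f(\pa(v))$ is a proper ancestor of $w$. Thus $\lambda(w)=\lambda(y)$ if $\rmo\notin\A$. If $\rmo\in\A$, we lower the larger of these labels to the smaller, if they differ. In either case a $\rf$-step now removes $w$, and $f$ remains an $\Lg$-map.

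Repeat this as long as possible. In the end all leaves are in the image, and all nodes outside the image have at least two children, so there are fewer of them than leaves. Hence the tree has at most twice as many edges as $\St$, and no more occurrences of variables. Each erasure or removal took at most two steps and decreased the size.
\end{proof}

\begin{theorem}[Short rewriting without $(\rJ)$]\label{Jfree}
Let $\rJ\notin\A$ and $s=\sz(\St)$. If there is an $\Lg$-map $\St\to\T$, then
\[
\dist_\Lg(\T,\St)\le2\sz(\T)+O(s\log(s+1)).
\]
\end{theorem}

\begin{proof}
Let $k(\St)$ be the supremum of $\dist_\Lg(\T,\St)$ over the trees $\T$ with $\sz(\T)\le2\sz(\St)$ that admit an $\Lg$-map from $\St$. By Lemma \ref{compress},
\begin{equation}\label{anyT}
\dist_\Lg(\T,\St)\le2\sz(\T)+k(\St)\quad\text{whenever there is an $\Lg$-map }\St\to\T.
\end{equation}
It remains to verify the conditions of Lemma \ref{cut}. Fix an $\Lg$-map $f\colon\St\to\T$ with $\sz(\T)\le 2s$.

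\medskip\noindent\emph{Condition 1.} Copy the required variables at the root and erase the original items. This takes at most $3s$ steps.

\medskip\noindent\emph{Condition 2.} Rewrite $\T$ to $\T+\T$ in at most $2s$ steps. The restrictions of $f$ are $\Lg$-maps $\St_i\to\T$, so \eqref{anyT} applies to each summand.

\medskip\noindent\emph{Condition 3.} Let $u=\pa(c)$ and $\alpha=\lambda(c)$, and let $f(u)=t_0,\dots,t_r=f(c)$ be the path in $\T$. Duplicate the item of $t_1$. In the copy, erase the items at $t_1,\dots,t_{r-1}$ that are off the path, lower the labels on the path to $\alpha$, and contract the path to one edge. By the definition of $R^\Lg_\alpha$, the rules $\rmo$ and $\rf$ are needed only if they are available. In $O(s)$ steps we have added the item $\dia\alpha\T|_{f(c)}$ at $f(u)$, leaving $\T$ otherwise intact.

Since $f$ restricts to an $\Lg$-map $\St|_c\to\T|_{f(c)}$, by \eqref{anyT} we can rewrite the new item to $\I=\dia\alpha\St|_c$ in $k(\St|_c)+O(s)$ steps. As $k$ is invariant under renaming variables, we may assume that the fresh variable $x$ of $\St^c$ does not occur in $\T$. The current tree is then $\T_0[x:=\I]$, where $\T_0$ is $\T$ with $x$ added at $f(u)$. Now $f$ restricts to an $\Lg$-map $\St^c\to\T_0$. By \eqref{anyT} and Lemma \ref{subst}, another $k(\St^c)+O(s)$ steps lead to $\St^c[x:=\I]=\St$.
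\end{proof}

\subsection{The lower bound}

The logarithmic factor is needed even to distribute one diamond over a conjunction.

\begin{proposition}\label{nlogn}
Let $\T=\dia0(p_1+\dots+p_n)$ and $\St=\dia0p_1+\dots+\dia0p_n$, where $n\ge1$ and the variables are distinct. In each of the eight calculi, $n\log n\le\dist_\Lg(\T,\St)<\infty$.
\end{proposition}

\begin{proof}
Clearly $\T\rw^*_{\K}\St$. Fix any rewriting of $\T$ to $\St$. Its trees have height one and all their edges are labelled $0$, so it uses only $\rho^\pm$ and $\pi^\pm$. For a leaf $y$ of one of these trees, let $a(y)$ be the number of distinct variables at $y$, and let $b(y)$ be the number of leaves of $\St$ that stem from $y$ through the later steps. No rule brings a new variable to a node, so $a(y)\ge b(y)$. Consider
\[
\Phi=\sum_{y\,:\,b(y)\ge1}\bigl(a(y)-b(y)+b(y)\log b(y)\bigr).
\]
Its initial value is $n\log n$ and its final value is $0$.

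The rule $\rho^+$ does not change $\Phi$, and neither does $\pi^-$, which erases a leaf with $b=0$. The rule $\rho^-$ lowers $\Phi$ by at most one. A $\pi^+$-step replaces a leaf with parameters $(a,b)$ by leaves with parameters $(a,b_1)$ and $(a,b_2)$, where $b_1+b_2=b$. If $b_1b_2=0$, then $\Phi$ is unchanged. Otherwise, by convexity, it changes by
\[
a+b_1\log b_1+b_2\log b_2-b\log b\ \ge\ a-b\ \ge\ 0.
\]
Hence there are at least $n\log n$ steps.
\end{proof}

\section{Short rewriting in the Reflection Calculus}

An $\RC$-map need not send the descendants of $c$ to descendants of $f(c)$, so the preceding recursion does not apply to it directly. We split the rewriting into a part that avoids $\rJ$ and parts that mainly move subtrees downwards. We begin by showing that such moves can be made in bulk.

\subsection{Stacks}

A \emph{stack} is either $\nil$ or an item $\dia\gamma(\I+\B)$, where $\I$ is an item $\dia\beta\X$ with $\beta\le\gamma$, and $\B$ is a stack that is $\nil$ or has label at most $\gamma$. The \emph{entries} of $\dia\gamma(\I+\B)$ are $\I$ and the entries of $\B$.

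\begin{lemma}[Transport]\label{transport}
Let $z_0,\dots,z_r$ be a downward path in a modal tree. Suppose that $k$ items off the path are marked, each of the form $\dia\beta\X$ and located at some $z_i$ with
\[
\beta<\lambda(z_j)\quad\text{for all }i<j\le r.
\]
Then in $\mathsf T\RC$ all marked items can be moved to $z_r$, with no other change to the tree, in $O\bigl(k+r+\sum_{j=1}^r\dg(z_j)\bigr)$ steps.
\end{lemma}

\begin{proof}
We may assume that no item at $z_r$ is marked and, after shortening the path, that some item at $z_0$ is. For $i<r$ put $\mu_i=\min\{\lambda(z_j)\mid i<j\le r\}$, so that $1\le\mu_0\le\dots\le\mu_{r-1}$.

We visit $z_0,\dots,z_{r-1}$ in turn. On arrival at $z_i$, the marked items from the earlier nodes are the entries of a stack $\B$ at $z_i$, which is $\nil$ or has label less than $\mu_i$. Duplicate the item of $z_{i+1}$, erase the $\dg(z_{i+1})$ items inside the copy, and lower its label if necessary. This produces the item $\dia{\mu_i}\nil$ at $z_i$. For each marked item $\I$ at $z_i$, duplicate $\dia{\mu_i}\nil$ and perform
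\[
\dia{\mu_i}\nil+\I+\B\ \rw^*\ \dia{\mu_i}(\I+\B)\ \rw\ \dia{\mu_i-1}(\I+\B),
\]
using at most two $\rJ$-steps and one $\rmo$-step. The result is again a stack of label less than $\mu_i$, and it takes the place of $\B$. Afterwards erase $\dia{\mu_i}\nil$. Since $\mu_i\le\lambda(z_{i+1})$, one $\rJ$-step takes the stack to $z_{i+1}$. The invariant is preserved because the $\mu_i$ do not decrease.

At $z_r$ we unpack the stack. If $\B\ne\nil$, one duplication and two erasures give
\[
\dia\gamma(\I+\B)\ \rw^*\ \dia\gamma\I+\dia\gamma\B.
\]
Both summands have the form $\dia\gamma\dia\beta\X$ with $\beta\le\gamma$, which rewrites to $\dia\beta\X$ by at most one $\rmo$-step and one $\rf$-step. So we obtain $\I+\B$ in at most seven steps. If $\B=\nil$, two steps suffice. Repeating this releases all entries. The total is at most $11k+4r+\sum_{j=1}^r\dg(z_j)$ steps.
\end{proof}

\subsection{Ordered trees}

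A tree is \emph{ordered} if its labels never decrease along a downward path. For any $\St$, let $\St^\circ$ have the same nodes, variables and labels $\lambda(v)$ as $\St$, but let the parent of $v$ be $\tp_{\lambda(v)}(\pa(v))$, computed in $\St$. In other words, $v$ is attached to its nearest proper ancestor of label at most $\lambda(v)$. The tree $\St^\circ$ is ordered and has the same size as $\St$.

\begin{proposition}[Leaving an ordered tree]\label{leave}
If $s=\sz(\St)$, then $\dist_\RC(\St^\circ,\St)=O(s\log(s+1))$.
\end{proposition}

\begin{proof}
We apply Lemma \ref{cut} to $k(\St)=\dist_\RC(\St^\circ,\St)$. Condition 1 is trivial, and condition 2 follows from $(\St_1+\St_2)^\circ=\St_1^\circ+\St_2^\circ$. For condition 3, let $c$ have parent $u$ and label $\alpha$ in $\St$, and put
\[
\V=(\St^c)^\circ[x:=\dia\alpha(\St|_c)^\circ].
\]
By rewriting $(\St|_c)^\circ$ and then using Lemma \ref{subst}, we get from $\V$ to $\St$ in at most $k(\St|_c)+k(\St^c)$ steps. It suffices to rewrite $\St^\circ$ to $\V$ in $O(s)$ steps.

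These two trees have the same nodes, and we compare their parent functions. Below, $\tp$ is computed in $\St$. Call a proper descendant $v$ of $c$ in $\St$ \emph{displaced} if $c$ and all nodes strictly between $c$ and $v$ have label greater than $\lambda(v)$. A displaced node $v$ has parent $\tp_{\lambda(v)}(u)$ in $\St^\circ$ and parent $c$ in $\V$. The node $c$ has parent $\tp_\alpha(u)$ in $\St^\circ$ and parent $u$ in $\V$. Every other node has the same parent in both trees.

We claim that, for every $\beta$, the node $z=\tp_\beta(u)$ is an ancestor of $u$ in $\St^\circ$, and that the labels on the path from $z$ to $u$ in $\St^\circ$ exceed $\beta$. Indeed, if $w\ne z$ lies on the path from $z$ to $u$ in $\St$, then $\lambda(w)>\beta\ge\lambda(z)$, so the parent of $w$ in $\St^\circ$ also lies on that path. Iterating this from $w=u$ proves the claim.

Hence Lemma \ref{transport} applies to the path from the root to $u$ in $\St^\circ$, with the items of $c$ and of the displaced nodes marked. It brings these items to $u$ in $O(s)$ steps. Each displaced node has label less than $\alpha$, so one further $\rJ$-step moves it under $c$. The result is $\V$.
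\end{proof}

When the target is ordered, all uses of $\rJ$ can be confined to a linear number of steps.

\begin{proposition}[Reaching an ordered tree]\label{reach}
Let $\St$ be ordered, and let $f\colon\St\to\T$ be an $\RC$-map. Then there are a tree $\Ut$ and a $\Kfm$-map $\Ut\to\T$ such that $\sz(\Ut)\le2\sz(\St)$ and $\dist_\RC(\Ut,\St)=O(\sz(\St))$.
\end{proposition}

\begin{proof}
For each non-root node $u$ of $\St$, put $a(u)=\tp_{\lambda(u)}(f(\pa(u)))$, so that $a(u)\prec_{\lambda(u)}f(u)$ in $\T$. Working upwards from the leaves, we construct trees $\Ut_u$ such that, for an absolute constant $C$,
\begin{enumerate}
\item[(a)] there is a $\Kfm$-map $\Ut_u\to\T|_{a(u)}$;
\item[(b)] $\sz(\Ut_u)\le2\sz(\St|_u)+1$;
\item[(c)] $\Ut_u$ rewrites to $\dia{\lambda(u)}\St|_u$ in at most $C\sum_w(\dg(w)+1)$ steps, where $w$ ranges over the nodes of $\St|_u$.
\end{enumerate}

Let $u$ have $k$ children, and let $v$ range over them. The node $a(u)$ is an ancestor of $f(u)$, and $\lambda(a(u))\le\lambda(u)\le\lambda(v)$ since $\St$ is ordered. Therefore $a(v)=\tp_{\lambda(v)}(f(u))$ lies on the path from $a(u)$ to $f(u)$. List the distinct nodes among $a(u)$, $f(u)$ and the $a(v)$ from top to bottom as
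\[
a(u)=t_0,\ t_1,\ \dots,\ t_r=f(u),\qquad1\le r\le k+1.
\]
Let $\nu_j$ be the least label on the path from $t_{j-1}$ to $t_j$. Then $\nu_j\ge\lambda(u)$ for all $j$, and by the definition of $\tp$,
\begin{equation}\label{high}
a(v)=t_i\quad\text{implies}\quad\lambda(v)<\nu_j\text{ for all }i<j\le r.
\end{equation}
To form $\Ut_u$, take a path $z_0,\dots,z_r$ with root $z_0$ and $\lambda(z_j)=\nu_j$ for $j\ge1$. Put the variables of $u$ at $z_r$. For each child $v$, add $\Ut_v$ as a summand at the node $z_i$ with $a(v)=t_i$.

Sending $z_j$ to $t_j$ and using the maps for the $\Ut_v$ gives (a). For (b), if $u$ has $e$ occurrences of variables, then
\[
\sz(\Ut_u)\le(k+1)+e+\sum_v\bigl(2\sz(\St|_v)+1\bigr)\le2\sz(\St|_u)+1.
\]
For (c), first rewrite each summand $\Ut_v$ to the item $\dia{\lambda(v)}\St|_v$. By \eqref{high} and Lemma \ref{transport}, these items can be moved to $z_r$ in $O(\dg(u)+1)$ steps. This leaves $\dia{\nu_1}\cdots\dia{\nu_r}\St|_u$. In at most $2r$ further steps we lower each $\nu_j$ to $\lambda(u)$ and contract the path.

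Finally, let $\Ut$ be the sum of the variables at the root of $\St$ and of the trees $\Ut_u$ for the children $u$ of that root. For these children $a(u)$ is the root of $\T$, so (a)--(c) give the three required properties.
\end{proof}

\subsection{The upper bound}

We now put the three stages together.

\begin{theorem}[Short rewriting in $\RC$]\label{RCbound}
Let $s=\sz(\St)$. If there is an $\RC$-map $\St\to\T$, and in particular if $\T\rw^*_\RC\St$, then
\[
\dist_\RC(\T,\St)\le2\sz(\T)+O(s\log(s+1)).
\]
\end{theorem}

\begin{proof}
An $\RC$-map $f\colon\St\to\T$ is also an $\RC$-map $\St^\circ\to\T$. To see this, let $v$ have label $\beta$, parent $u$ in $\St$ and parent $w$ in $\St^\circ$. The labels on the path from $w$ to $u$ in $\St$ exceed $\beta$. By \eqref{tops} we get $\tp_\beta(f(w))=\tp_\beta(f(u))$, and so $f(w)R^\RC_\beta f(v)$.

Take the tree $\Ut$ that Proposition \ref{reach} provides for $\St^\circ$. Then
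\[
\T\ \rw^*_{\Kfm}\ \Ut\ \rw^*_\RC\ \St^\circ\ \rw^*_\RC\ \St,
\]
and the three lengths are bounded by Theorem \ref{Jfree}, Proposition \ref{reach} and Proposition \ref{leave}, respectively.
\end{proof}

\section{Rewriting in the wild logics}

Building a stack uses $\rmo$, and unpacking it uses $\rf$. We now study what happens when $\rJ$ is present and at least one of these rules is missing.

\subsection{Removing duplications}

To follow individual nodes through a rewriting, we pull the target back along it.

\begin{lemma}[Pulling back]\label{pull}
Let $\T\rw\T'$ by a rule $\mu$, and let $g'\colon\Ut'\to\T'$ be a $\K$-map. Then there is a $\K$-map $g\colon\Ut\to\T$, where $\Ut=\Ut'$ if $\mu$ is $\rho^\pm$ or $\pi^\pm$, and otherwise $\Ut$ rewrites to $\Ut'$ by $\mu$-steps. If $\mu=\rJ$ moves the node $z$, these steps move each node of $g'^{-1}(z)$ once.
\end{lemma}

\begin{proof}
For $\rho^\pm$ and $\pi^\pm$, compose $g'$ with the evident $\K$-map $\T'\to\T$. If $\rmo$ lowers the label of $z$, give all nodes of $g'^{-1}(z)$ the old label of $z$. If $\rf$ removes the parent $w$ of $z$, insert a node without variables and with label $\lambda(z)$ immediately above each node of $g'^{-1}(z)$, and map it to $w$. Suppose that $\rJ$ moves $z$ under its sibling $y$. Each $v\in g'^{-1}(z)$ has a parent mapped to $y$ and a grandparent mapped to $\pa(y)$. Attach $v$ to this grandparent instead. It is then a sibling of its former parent, and a $\rJ$-step puts it back.
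\end{proof}

Starting from the identity on the last tree of a sequence, we obtain the following.

\begin{corollary}[Linearization]\label{linear}
If $\T\rw^*_\Lg\St$, there is a $\K$-map $g\colon\Ut\to\T$ such that $\Ut$ rewrites to $\St$ by the rules in $\A$ alone.
\end{corollary}

We call $\Ut$ a \emph{linearization}. Every node of $\St$ is a node of $\Ut$, with the same variables. The other nodes of $\Ut$, which we call \emph{auxiliary}, are those removed by $\rf$-steps. They carry no variables, and there are none if $\rf\notin\A$.

To control them, we describe rewriting by $\rJ$ alone. Write $\Ut\sqsubseteq\V$ if the two trees have the same nodes, root, variables and labels, and for each non-root node $v$ the following holds: its parent in $\Ut$ is a proper ancestor of $v$ in $\V$, and all nodes strictly between the two in $\V$ have label greater than $\lambda(v)$.

\begin{lemma}\label{Jonly}
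$\Ut$ rewrites to $\V$ by $\rJ$-steps iff $\Ut\sqsubseteq\V$. Moreover, a sequence of $\rJ$- and $\rmo$-steps on a tree with at most $n$ edges contains at most $n^2$ $\rJ$-steps.
\end{lemma}

\begin{proof}
The sum of the depths of the nodes is at most $n^2$. It is increased by $\rJ$ and preserved by $\rmo$, which proves the second statement.

Suppose that $\Ut\sqsubseteq\V$ and that a $\rJ$-step in $\V$ moves $z$ under $y$. Its only effect on paths from the root is to insert $y$ immediately above $z$. If $y$ comes to lie strictly between a node $v$ and its $\Ut$-parent, then $z$ is $v$ or already lay strictly between them. So $\lambda(y)>\lambda(z)\ge\lambda(v)$, and $\sqsubseteq$ is preserved. Since $\Ut\sqsubseteq\Ut$, one implication follows.

Conversely, let $\Ut\sqsubseteq\V$ and $\Ut\ne\V$. Among the nodes whose parents in the two trees differ, take $v$ of largest label. Let $w_0,w_1,\dots,v$ be the path in $\V$ that starts at its $\Ut$-parent. Then $\lambda(w_1)>\lambda(v)$, so $w_1$ has parent $w_0$ in $\Ut$ too. Moving $v$ under $w_1$ is a $\rJ$-step from $\Ut$ to a tree $\Ut'\sqsubseteq\V$. By the second statement, repeating this ends in $\V$.
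\end{proof}

A \emph{subdivision} of $\St$ replaces each non-root node $v$ by a downward path $v_1,\dots,v_r=v$, called its \emph{chain}. All nodes of the chain have label $\lambda(v)$, and each of $v_1,\dots,v_{r-1}$ has one child and no variables.

\begin{lemma}[Chains]\label{chains}
Let $\rmo\notin\A$, and let $\Ut$ be a linearization of $\T\rw^*_\Lg\St$. Then $\Ut\sqsubseteq\St'$ for a subdivision $\St'$ of $\St$, and every chain of $\St'$ is also a downward path in $\Ut$. In particular, each auxiliary node has a child of the same label in $\Ut$.
\end{lemma}

\begin{proof}
As in \cite{SFJ25}, we can postpone $\rf$-steps past $\rJ$-steps. Suppose that a $\rf$-step removes the parent $w$ of $z$, and that the next step moves $v$ under $y$. If $v=z$, we may instead first move $w$ under $y$. If $y=z$, we may first move $v$ under $w$ and then under $z$. In all other cases we may first move $v$ under $y$. Each time, removing $w$ afterwards gives the same tree as before.

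Treating the $\rf$-steps from last to first, we rewrite $\Ut$ by $\rJ$-steps to some $\St'$, and $\St'$ by $\rf$-steps to $\St$. Thus $\St'$ is a subdivision of $\St$, and $\Ut\sqsubseteq\St'$ by Lemma \ref{Jonly}. As $\lambda(v_j)=\lambda(v_{j+1})$, the definition of $\sqsubseteq$ forces $v_j$ to be the parent of $v_{j+1}$ in $\Ut$.
\end{proof}

\subsection{Quadratic bounds}

The upper bound also limits the size of the intermediate trees, which we will need for membership in \textsc{np}.

\begin{proposition}\label{wildupper}
Let $\Lg$ be wild, $\T\rw^*_\Lg\St$ and $\sz(\T),\sz(\St)\le n$, where $n\ge1$. Then $\T$ rewrites to $\St$ in $O(n^2)$ steps of $\mathsf T\Lg$, through trees of size $O(n^2)$.
\end{proposition}

\begin{proof}
Take a linearization $g\colon\Ut\to\T$. Since $\Lg$ is wild, either there are no auxiliary nodes or Lemma \ref{chains} applies. So all leaves of $\Ut$ are nodes of $\St$, and $\Ut$ has at most $n$ leaves and at most $n$ occurrences of variables.

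We first rewrite $\T$ to $\Ut$ from the root downwards. On reaching a node $u$, we have an untouched copy of $\T|_{g(u)}$. We duplicate or erase its items until it has the variables of $u$ and one copy of the item of $g(v)$ for each child $v$ of $u$. A node with $k\ge1$ children needs at most $k-1$ applications of $\pi^+$. Hence there are fewer than $n$ of them in all, and each adds at most $n$ to the size. There are at most $n$ applications of $\rho^+$. So all sizes are at most $n^2+n$, and so is the number of erasures. It remains to rewrite $\Ut$ to $\St$, which we do without increasing the size.

\medskip\noindent\emph{Case $\rmo\notin\A$.} Take $\St'$ from Lemma \ref{chains}. Each chain has at most $n$ nodes, because $g$ preserves depths. Suppose that the $\Ut$-parent of the first node $v_1$ of a chain is an auxiliary node $w_j$, in the chain $w_1,\dots,w_r$. Then $w_{j+1},\dots,w_r$ lie strictly between $w_j$ and $v_1$ in $\St'$, so their label exceeds $\lambda(v_1)$. We move $v_1$ down to become a child of $w_r$, in at most $n$ $\rJ$-steps. This preserves the chains and the relation $\sqsubseteq$ to $\St'$. When all such nodes have been moved, every auxiliary node has just one child, and at most $n^2$ $\rf$-steps remove them all. The resulting tree $\V$ satisfies $\V\sqsubseteq\St$, and Lemma \ref{Jonly} finishes the rewriting in at most $n^2$ steps.

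\medskip\noindent\emph{Case $\A=\{\rmo,\rJ\}$.} The rewriting of $\Ut$ to $\St$ contains at most $n^2$ $\rJ$-steps. Perform the same moves, but lower labels only when necessary: before moving $z$ under $y$, lower $\lambda(z)$ to $\lambda(y)-1$ if $\lambda(z)\ge\lambda(y)$. By induction, each label stays at least as large as at the same point of the original sequence. In particular $\lambda(y)\ge1$ whenever a node is to be moved under $y$. At most $n$ final $\rmo$-steps give the labels of $\St$, for a total of at most $2n^2+n$ steps.
\end{proof}

The matching lower bound holds for a pair of trees that $\mathsf T\RC$ connects in $O(n)$ steps, by Lemma \ref{transport}.

\begin{proposition}\label{wildlower}
Let $\Lg$ be wild. For distinct variables $p_i,q_j$, put $\X=\dia0p_1+\dots+\dia0p_n$ and
\begin{align*}
\T&=\X+\dia1(q_1+\dia1(q_2+\dots+\dia1q_n)\cdots),\\
\St&=\dia1(q_1+\dia1(q_2+\dots+\dia1(q_n+\X))\cdots).
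\end{align*}
Then $\T\rw^*_\Lg\St$, and every such rewriting contains at least $n^2$ $\rJ$-steps.
\end{proposition}

\begin{proof}
Moving the items of $\X$ one at a time gives a rewriting. Let $\T=\T^0,\dots,\T^N=\St$ be any rewriting. Starting from the identity on $\Ut^N=\St$, Lemma \ref{pull} gives $\K$-maps $g_k\colon\Ut^k\to\T^k$. Each $\Ut^k$ contains the non-root nodes of $\St$, which we name by their variables.

We claim that all nodes of label $0$ in $\Ut^k$ are leaves. If $\rmo\notin\A$, this property holds for $\T$ and is preserved by the rules, since $\rJ$ gives new children only to nodes of positive label. It then passes from $\T^k$ to $\Ut^k$ through $g_k$. If $\rf\notin\A$, then $\Ut^k$ rewrites to $\St$ by $\rmo$ and $\rJ$, which never raise a label or deprive a node of a descendant. A node of label $0$ in $\Ut^k$ thus has label $0$ in $\St$. It is a leaf there, and hence in $\Ut^k$.

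Let $\Phi_k$ count the pairs $(i,j)$ such that $q_j$ is an ancestor of $p_i$ in $\Ut^k$. Then $\Phi_0=0$ because of $g_0$, and $\Phi_N=n^2$. Only a $\rJ$-step $\T^k\rw\T^{k+1}$ can change this number. As no label exceeds $1$, such a step moves a node $z$ of label $0$. By the claim, $\Ut^{k+1}$ then arises from $\Ut^k$ by moving the leaves in $g_{k+1}^{-1}(z)$ down one level. No node of $\T^{k+1}$ carries two distinct variables, so at most one of these leaves is a $p_i$. Hence $\Phi_{k+1}\le\Phi_k+1$.
\end{proof}

\subsection{Incompleteness and hardness}

In $\RC$ one can pass through a node, take along its subtrees of small label, and later remove the node. In a wild logic the visit leaves a trace in the target. Kripke frames do not detect this.

\begin{theorem}[Incompleteness]\label{incomplete}
The sequent $\dia2\dia0p\wedge\dia1q\vdash\dia1(q\wedge\dia0p)$ is valid on all frames for $(\rJ)$, but it is not derivable in any wild logic.
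\end{theorem}

\begin{proof}
If $xR_2yR_0w$ and $xR_1z$, the frame condition gives first $yR_1z$ and then $zR_0w$. This proves validity.

Let $\T$ and $\St$ be the trees of the two sides. Suppose that $\T\rw^*_\Lg\St$, with linearization $g\colon\Ut\to\T$, and let $w$ be the $\Ut$-parent of the node carrying $p$. Because of $g$, the node $w$ has label $2$ and no variables. If $\rf\notin\A$, then $w$ is a non-root node of $\St$, but all of these have a variable. If $\rmo\notin\A$, then $\Ut$ and $\St$ have the same set of labels, but $2$ does not occur in $\St$. Both cases are impossible, and Theorem \ref{source} applies.
\end{proof}

The target can therefore limit which nodes are visited, and this forces a rewriting to make choices.

\begin{theorem}[\textsc{np}-completeness]\label{np}
Derivability in each wild logic is \textsc{np}-complete. It remains so for sequents in the modalities $\dia0,\dia1,\dia2$.
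\end{theorem}

\begin{proof}
By Theorem \ref{source} we may work with trees. The sequences of Proposition \ref{wildupper} are certificates of polynomial size, since no label in them exceeds the largest label of the first tree.

For hardness, take a propositional formula in conjunctive normal form with variables numbered $1,\dots,n$ and clauses numbered $1,\dots,\ell$. For $b\in\{0,1\}$, let $C(i,b)$ be the set of clauses that are satisfied by giving the $i$-th variable the value $b$. With distinct variables $q,r_i,c_j$, define
\[
\X_{i,b}=\sum_{j\in C(i,b)}\dia0c_j,\qquad\T_{n+1}=\nil,\qquad\St_{n+1}=\sum_{j=1}^\ell\dia0c_j,
\]
and for $i=n,\dots,1$,
\begin{align*}
\T_i&=\dia2(r_i+\X_{i,0})+\dia2(r_i+\X_{i,1})+\dia1(q+\T_{i+1}),\\
\St_i&=\dia2\bigl(r_i+\dia1(q+\St_{i+1})\bigr).
\end{align*}
These trees are computable in polynomial time. We show that the formula is satisfiable iff $\T_1\rw^*_\Lg\St_1$.

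Let $b_1,\dots,b_n$ be a satisfying assignment. For any sum $\X$ of items of label $0$, one erasure and some $\rJ$-steps give
\begin{align*}
\T_i+\X\ &\rw^*\ \dia2\bigl(r_i+\X_{i,b_i}+\X+\dia1(q+\T_{i+1})\bigr)\\
&\rw^*\ \dia2\bigl(r_i+\dia1(q+\T_{i+1}+\X_{i,b_i}+\X)\bigr).
\end{align*}
Doing this for $i=1,\dots,n$ yields $\St_1$ with $\sum_i\X_{i,b_i}$ in place of $\St_{n+1}$. This sum contains every $\dia0c_j$, and we erase the repetitions.

Conversely, suppose that $\T_1\rw^*_\Lg\St_1$, with linearization $g\colon\Ut\to\T_1$. Let $t_{i,b}$ be the node of $\T_1$ at the root of the displayed subtree $r_i+\X_{i,b}$. Exactly one node of $\St_1$ carries $r_i$, and $g$ sends it to $t_{i,b_i}$ for some $b_i$. We check that this assignment satisfies each clause $j$.

Let $w$ be the $\Ut$-parent of the node carrying $c_j$. Then $g(w)=t_{i,b}$ for some $i,b$ with $j\in C(i,b)$. The node $w$ is not auxiliary. This is clear if $\rf\notin\A$. If $\rmo\notin\A$, it follows from Lemma \ref{chains}, because $t_{i,b}$ has label $2$ and no child of label $2$. So $w$ is a non-root node of $\St_1$, and as such it carries a variable. That variable occurs at $t_{i,b}$, so it is $r_i$. Hence $b=b_i$, and $j\in C(i,b_i)$.
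\end{proof}

\subsection{The Dichotomy theorem}

We can now collect our results.

\begin{theorem}[Dichotomy]
Let $\Lg=\K\cup\A$, where $\A\subseteq\{\rf,\rmo,\rJ\}$.
\begin{enumerate}
\item If $\rJ\notin\A$ or $\Lg=\RC$, then $\D_\Lg(n)=\Theta(n\log n)$. Moreover, $\Lg$ is Kripke complete and decidable in polynomial time.
\item Otherwise $\D_\Lg(n)=\Theta(n^2)$. Moreover, $\Lg$ is Kripke incomplete and \textsc{np}-complete, already in the modalities $\dia0,\dia1,\dia2$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first case, the upper bound follows from Lemma \ref{sound} with Theorems \ref{Jfree} and \ref{RCbound}. The lower bound follows from Proposition \ref{nlogn}, whose trees have size at most $2n$. Completeness and tractability are known \cite{Das12,KKTWZ}, and they can also be read off here. By the results just cited and Theorem \ref{source}, both validity and derivability amount to the existence of an $\Lg$-map, which is decided by computing the possible images of the nodes from the leaves upwards.

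In the second case, the bounds follow from Propositions \ref{wildupper} and \ref{wildlower}, where the trees of the latter have size $4n$. The rest is Theorems \ref{incomplete} and \ref{np}.
\end{proof}

\section{Conclusions and future work}

Among the eight logics, having rewriting sequences of length $O(n\log n)$ is equivalent to Kripke completeness and, unless $\textsc{p}=\textsc{np}$, to decidability in polynomial time. For $\RC$ this means that every derivable sequent has a rewriting proof with almost linearly many steps, whatever the number of modalities. These proofs interleave the rules, and so they lie outside the normal form of \cite{SFJ25}, in which all duplications of children come first. The stacks of Lemma \ref{transport} also show that $\rf$ and $\rmo$ can shorten a rewriting from quadratic to linear length even when neither is needed to derive the sequent.

Several questions remain open. Our lower bounds and our reduction use unboundedly many variables, and we have not determined the corresponding bounds for variable-free trees, which are the ones used in ordinal notations. It would also be interesting to know whether short rewriting and completeness continue to coincide beyond the eight logics. A first test is the logic $\mathbf{RJ}$ \cite{Das12,Bek14}, which is complete and tractable but lacks the monotonicity axiom on which our stacks rely. The calculi for the axioms $(\mathsf 5)$ and $(\mathsf T)$ proposed in \cite{SFJ25} are further candidates.

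\end{document}
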